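# Exploration Using Double-Replacement Sampling of Actions: A Square-Root Law for Episodes in Reversible Deterministic Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Count-based exploration rests on the belief that an agent should favor the actions it has used least. Carden and Walker showed that this can be worse than acting uniformly at random, which raises the question of whether any count-based rule is a uniform improvement. This paper answers that question for finite deterministic processes in which every action can be undone, with performance measured by the probability of reaching the goal before returning to the initial state. Drawing actions from a Pólya urn, which favors the actions used *most*, is never worse than acting uniformly. Moreover, if uniform selection needs $K$ episodes on average and the initial state has $M$ actions, the classical Pólya urn, reset after each episode, needs at most $\pi\sqrt{MK}$. No rule that operates independently at each state and treats actions symmetrically improves this worst-case bound by more than a constant factor. Finally, among rules that weight each action by a positive function of its count, every rule other than a Pólya urn or uniform selection is worse than uniform selection by an unbounded factor. The guarantees count episodes, not time steps.

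**Keywords:** count-based exploration; Pólya urn; Markov decision processes; Dirichlet environment; effective resistance

## 1. Introduction

There are three classical ways to sample from an urn. The marble drawn can be kept out, put back, or put back together with a second marble of its color. The last scheme, Pólya's double replacement, seems the least suitable for a search, since it encourages repetition. Consider, however, an agent at one end of a corridor of four states who hopes to reach the other end before coming back. Each middle state has an urn holding one marble for "left" and one for "right". The agent succeeds with probability $1/4$ without replacement, $1/3$ with replacement, and $2-\pi^2/6\approx0.355$ with double replacement. This paper shows that the last comparison is an instance of a general law.

In reinforcement learning, count-based exploration steers an agent toward rarely used actions [1]. Its simplest form is the balanced wandering of Kearns and Singh [2], which samples the actions at each state without replacement. Carden and Walker [3] set out to prove that balanced wandering always reaches a goal at least as quickly as uniformly random actions. They found that this holds for two states and fails for three or more, and they asked whether some other measure of performance admits a positive result.

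We count episodes, meaning excursions from the initial state, and work with finite deterministic processes in which every action has an inverse. Mazes, gridworlds, and sliding or twisting puzzles are of this kind. Let $p_R$ be the probability that an episode of uniformly random actions reaches the goal, and let $M$ be the number of actions at the initial state. We prove the following for this class.

1. A Pólya urn with any initial weight $\alpha>0$ per action succeeds with probability $p_\alpha\ge p_R$.
2. It also satisfies the square-root law $p_\alpha\ge\sqrt{p_R/(6(1+\alpha)M)}$. No rule that operates independently at each state and treats actions symmetrically can guarantee more than $\sqrt{p_R/M}$ throughout the class.
3. Suppose actions are chosen with probability proportional to a positive function $w$ of their counts. Unless $w$ is affine and nondecreasing, the ratio of the success probability to $p_R$ can be arbitrarily small.

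Pólya sampling is equivalent to drawing a random stationary policy and keeping it for the whole episode. Randomizing once per episode is a familiar idea in reinforcement learning [4,5]. Here it receives a guarantee in every process of a broad class, without rewards, value estimates, or a model.

In probability theory, this process is called random walk in a Dirichlet environment [6]. Sabot [7] proved, by a time reversal that we also use, that it is transient on every transient graph of bounded degree. The closest precedent we know for the first result is due to Ray and Sen [8], who compared hitting probabilities on trees for simple random walk and the loop contracting random walk, which is formally the case $\alpha\to0$. On a corridor the exponent $1/2$ is classical [9], and it also governs critical random environments on trees [10]. The second result says that, up to a constant, no graph is worse than a corridor of the same resistance. Poudevigne [11] characterized Dirichlet environments by their behavior under time reversal. The third result is a characterization by performance, within a class of rules that need not be random environments.

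Section 2 defines the processes and rules. Sections 3, 4, and 5 prove the three results in order. Section 6 gives examples and examines the assumptions, and Section 7 lists open questions.

## 2. Preliminaries

Let $S$ be a finite set of states, with an initial state $s$ and a goal state $g\ne s$. The states in $S^\circ=S\setminus\{s,g\}$ are called interior. Each state $x$ has its own finite set of actions $A_x$, and $M=|A_s|$. An action $e$ leads with certainty from its state $e^-$ to a state $e^+$. Parallel actions and loops are allowed.

**Definition 1.** *A deterministic Markov Decision Process (MDP) is **reversible** if every state is accessible from every other, and there is an involution $e\mapsto\bar e$ of the actions such that $\bar e$ leads from $e^+$ to $e^-$.*

**Definition 2.** *A **count-based rule** is a function $w:\{0,1,\dots\}\to(0,\infty)$, normalized by $w(0)=1$. At state $x$, the agent chooses $e\in A_x$ with probability proportional to $w(n_e)$, where $n_e$ is the number of previous uses of $e$.*

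We compare three methods of selecting actions:

- Random Action Selection (RAS) is the rule $w\equiv1$.
- Double-Replacement Sampling (DRS) with parameter $\alpha>0$ is the rule $w(n)=1+n/\alpha$. The classical Pólya urn is the case $\alpha=1$.
- Balanced Wandering (BW) chooses uniformly among the least used actions of the current state. It falls outside Definition 2 and is treated separately.

An *episode* begins at $s$ with all counts zero and ends upon arrival at $g$ or return to $s$. It *succeeds* if it ends at $g$. The success probabilities are denoted $p_w$, $p_R$, $p_\alpha$, and $p_B$. Under RAS and DRS, episodes end almost surely, so the expected number of episodes up to the first success is the reciprocal of the success probability.

Regard each pair $\{e,\bar e\}$ as a unit resistor, and let $R$ be the effective resistance between $s$ and $g$. For $f:S\to\mathbb R$, write $\nabla f(e)=f(e^+)-f(e^-)$. We use the following standard facts ([12], Chapter 2):

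$$p_R=\frac1{MR},\qquad \frac1R=\min\Big\{\frac12\sum_e\nabla f(e)^2:\ f(s)=0,\ f(g)=1\Big\}.\tag{1}$$

The unique minimizer $h_0$ gives the probability under RAS of reaching $g$ before $s$. The unit current $i=R\nabla h_0$ satisfies, for every $f$,

$$i_{\bar e}=-i_e,\qquad \frac12\sum_e i_e^2=R,\qquad \frac12\sum_e i_e\nabla f(e)=f(g)-f(s).\tag{2}$$

A *policy* $\omega$ assigns to each state $x$ a positive probability vector $(\omega_e)_{e\in A_x}$, called its row. Let $h_\omega(x)$ be the probability under $\omega$ of reaching $g$ before $s$ from $x$, so that $h_\omega(s)=0$ and $h_\omega(g)=1$. The success probability of $\omega$ is

$$p(\omega)=\sum_{e\in A_s}\omega_e\,h_\omega(e^+).$$

DRS has the same law as following a random policy whose rows are independent and Dirichlet$(\alpha,\dots,\alpha)$ ([6], Lemmas 1 and 2). Thus $p_\alpha=\mathbb E[p(\omega)]$.

The following property of a rule $w$ is the episodic counterpart of the hypothesis studied in [3].

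**Hypothesis 1.** *In every reversible MDP, $p_w\ge p_R$.*

## 3. A Proof for Double Replacement

Call a nonnegative function $U$ on the actions *balanced* if $\sum_{e^-=x}U_e=\sum_{e^+=x}U_e$ for every state $x$. Let $\mathcal U$ be the set of balanced integer-valued functions supported on actions with both ends interior. For $U\in\mathcal U$, define a policy by

$$\omega[U]_e=\frac{\alpha+U_e}{\sum_{e'\in A_{e^-}}(\alpha+U_{e'})}.$$

The main step is to show that DRS performs exactly like a mixture of these policies. It uses the classical expansion of a determinant in closed walks [13].

**Lemma 1.** *There is a probability distribution $\nu$ on $\mathcal U$, positive everywhere, such that*

$$p_\alpha=\sum_{U\in\mathcal U}\nu(U)\,p(\omega[U]).$$

**Proof.** Let $Q_\omega$ be the matrix of transition probabilities between interior states, and let $D(\omega)=\det(I-Q_\omega)$, with $D=1$ if $S^\circ$ is empty. This function is affine in each row of $\omega$ separately.

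The same is true of $D(\omega)p(\omega)$. Indeed, for interior $y$, Cramer's rule expresses $D(\omega)h_\omega(y)$ as the determinant of $I-Q_\omega$ with column $y$ replaced by the probabilities of moving directly to $g$. Row $x$ of that matrix is an affine function of row $x$ of $\omega$. The row of $s$ enters only through the factors $\omega_e$ in the definition of $p(\omega)$.

The spectral radius of $Q_\omega$ is less than one. Writing $\omega^U=\prod_e\omega_e^{U_e}$, we obtain

$$\frac1{D(\omega)}=\exp\Big(\sum_{n\ge1}\frac{\operatorname{tr}Q_\omega^n}{n}\Big)=\sum_{U\in\mathcal U}c_U\,\omega^U.\tag{3}$$

Each trace is a sum over closed walks in $S^\circ$, and $\mathcal U$ consists exactly of the action counts of finite collections of such walks. Hence the constants $c_U$ are positive.

Reweighting the law of $\omega$ by $\omega^U$ gives independent Dirichlet rows with parameters $\alpha+U_e$, and their mean is $\omega[U]$. So every function $\Phi$ that is affine in each row satisfies

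$$\mathbb E[\omega^U\Phi(\omega)]=\mathbb E[\omega^U]\,\Phi(\omega[U]).$$

Set $\nu(U)=c_U\,\mathbb E[\omega^U]\,D(\omega[U])>0$. Multiplying (3) by $D(\omega)$ and taking expectations shows that $\sum_U\nu(U)=1$. Multiplying by $D(\omega)p(\omega)$ instead gives the stated formula. All terms are nonnegative, which justifies exchanging sums and expectations. □

The policy $\omega[U]$ is the random walk on the original network with a circulation added. A circulation adds conductance, and its one-way character can only help an escape. The latter fact is known [14,15], and its short proof is included below.

**Theorem 1.** *In every reversible MDP and for every $\alpha>0$,*

$$p_\alpha\ge p_R.$$

*Equality holds if and only if $\nabla h_0(e)=0$ for every action $e$ with both ends interior.*

**Proof.** Fix $U\in\mathcal U$. Put $\kappa_e=\alpha+U_e$, $h=h_{\omega[U]}$, and $f=1-h$. By reversibility $\kappa$ is balanced, so $\sum_e\kappa_e\big(f(e^+)^2-f(e^-)^2\big)=0$. It follows that

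$$\frac12\sum_e\kappa_e\nabla h(e)^2=\sum_xf(x)\sum_{e\in A_x}\kappa_e\nabla h(e).$$

The inner sum vanishes at interior states, and $f(g)=0$. Since $U$ vanishes on $A_s$, the remaining term equals $\alpha M\,p(\omega[U])$. By (1),

$$\alpha M\,p(\omega[U])=\frac\alpha2\sum_e\nabla h(e)^2+\frac12\sum_eU_e\nabla h(e)^2\ \ge\ \frac\alpha R.\tag{4}$$

Thus $p(\omega[U])\ge p_R$ for every $U$, and Lemma 1 gives the inequality.

If $p_\alpha=p_R$, then (4) is an equality for every $U$. This forces $h=h_0$ and $\nabla h_0=0$ on the support of $U$. Any action $e$ with both ends interior belongs to the support of the closed walk $e,\bar e$, so the stated condition follows. Conversely, under that condition $h_0$ solves the equations defining $h_{\omega[U]}$ for every $U$, and equality holds. □

## 4. A Square-Root Law

Theorem 1 does not measure the gain. To do so, we relate $p_\alpha$ to the fluctuations of the stationary measure of the random policy.

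Let $(W_e)$ be independent Gamma$(\alpha,1)$ variables, and set $\Lambda_x=\sum_{e\in A_x}W_e$. The policy $\omega_e=W_e/\Lambda_{e^-}$ has the required Dirichlet law and is independent of $(\Lambda_x)$. Let $\mu$ be a positive solution, unique up to scaling, of

$$\mu(x)\Lambda_x=\sum_{e^+=x}\mu(e^-)W_e .$$

Define reversed weights by

$$W^*_{\bar e}=\frac{\mu(e^-)}{\mu(e^+)}\,W_e.\tag{5}$$

They have the same totals $\Lambda_x$ as the original weights.

**Theorem 2** (Sabot's time reversal)**.** *In a reversible MDP, $W^*$ has the same law as $W$.*

The published statement ([7], Lemma 1; [6], Lemma 3) is that, on a finite strongly connected graph with balanced parameters, the time reversal of a Dirichlet environment is the Dirichlet environment with reversed parameters. Loops and parallel actions reduce to that case by subdividing each action. Our form follows because $W^*$ is the reversed policy multiplied by the independent totals $\Lambda_x$.

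Now define

$$C=\sum_{(e_1,\dots,e_n)}W_{e_1}\prod_{j=2}^n\frac{W_{e_j}}{\Lambda_{e_j^-}},\tag{6}$$

where the sum is over walks from $s$ to $g$ whose intermediate states are interior. Then $C=\Lambda_s\,p(\omega)$, so

$$\mathbb E[C]=\alpha Mp_\alpha.\tag{7}$$

Define $C'$ in the same way using walks from $g$ to $s$. The measure $\mu(x)\Lambda_x$ is stationary for $\omega$, and its restriction is stationary for the chain observed only on $\{s,g\}$. Therefore

$$\mu(s)\,C=\mu(g)\,C'.\tag{8}$$

Finally, put $Z=CC'$ and $X=\frac12\log(C/C')$.

The next lemma is related to the Matsumoto–Yor property [16]. We recall an identity of this form from work of Perrel and Sabot [17] and claim no novelty for it. A full proof is included.

**Lemma 2.** *Given $Z=z$, the variable $X$ has density $\varphi_z(t)$ proportional to $\exp(-2\sqrt z\cosh t)$.*

**Proof.** Enlarge the MDP by one new action from $s$ to $g$ and its inverse. Give them independent Gamma$(\alpha,1)$ weights $V$ and $V'$. By (8), the measure $\mu$ of the enlarged MDP satisfies

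$$\rho:=\frac{\mu(g)}{\mu(s)}=\frac{C+V}{C'+V'},$$

where $C$ and $C'$ still refer to the original actions.

Reverse the weights of the enlarged MDP, and evaluate (6) on the original actions. The ratios in (5) telescope along each walk, and the interior totals are unchanged. Hence $C$ becomes $\rho C'$, and likewise $C'$ becomes $C/\rho$. By Theorem 2,

$$(C,C')\overset{d}{=}(\rho C',\,C/\rho).$$

The two pairs have the same product. So, for almost every $z$, the conditional law of $C$ given $Z=z$ is invariant for the Markov transition

$$x\longmapsto\frac{z\,(x+V)}{z+xV'}.\tag{9}$$

From every $x>0$, this transition has a strictly positive density on $(0,\infty)$. It therefore strictly decreases the total variation distance between distinct laws, and has at most one invariant law.

The transition (9) does not depend on the MDP, so one example identifies this law. In the MDP with two states and one pair of actions, $C$ and $C'$ are independent Gamma$(\alpha,1)$ variables. The substitution $(C,C')=(\sqrt z e^t,\sqrt z e^{-t})$ has Jacobian one, so $(Z,X)$ has density proportional to $z^{\alpha-1}\exp(-2\sqrt z\cosh t)$. This identifies the invariant law for Lebesgue-almost every $z$. That suffices for a general MDP, where $Z$ has a density because it contains the independent factor $\Lambda_s$. □

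Write

$$v_\alpha=\operatorname{Var}(\log W_e)=\sum_{n\ge0}\frac1{(\alpha+n)^2}\le\frac{1+\alpha}{\alpha^2}.$$

**Theorem 3.** *In every reversible MDP and for every $\alpha>0$,*

$$p_\alpha\ \ge\ \frac1{\alpha M\sqrt{6v_\alpha R}}\ \ge\ \sqrt{\frac{p_R}{6(1+\alpha)M}}.$$

*In particular, if RAS needs $K$ episodes on average, DRS with $\alpha=1$ needs at most $\min\{K,\ \pi\sqrt{MK}\}$.*

The variable $X$ measures how strongly the random policy favors the goal over the initial state. We show that it is of order at most $\sqrt R$, so its density is somewhere of order at least $1/\sqrt R$. Lemma 2 converts that density into a success probability.

**Proof.** The density $\varphi_z$ is even and decreases on $[0,\infty)$, and $\varphi_z'(t)=-2\sqrt z\,\sinh (t)\,\varphi_z(t)$. Since $C=\sqrt Ze^X$,

$$\mathbb E[C\mid Z=z]=\int\sqrt z\cosh(t)\,\varphi_z(t)\,dt\ \ge\ \frac12\int|\varphi_z'(t)|\,dt=\max_t\varphi_z(t).$$

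Averaging over $Z$ shows that the density of $X$ is bounded by $\beta:=\mathbb E[C]$. Hence $\Pr(|X|>t)\ge1-2\beta t$, and

$$\mathbb E[X^2]\ge\int_0^{1/(2\beta)}2t(1-2\beta t)\,dt=\frac1{12\beta^2}.\tag{10}$$

For an upper bound, we combine time reversal with a flow of least energy, as in [7]. Equation (8) gives $2X=\log\mu(g)-\log\mu(s)$, and (5) gives $\nabla\log\mu(e)=\log W_e-\log W^*_{\bar e}$. Applying (2) to $f=\log\mu$ yields

$$2X=Y+Y^*,\qquad Y=\frac12\sum_ei_e\log W_e,\qquad Y^*=\frac12\sum_ei_e\log W^*_e.$$

Because $\sum_ei_e=0$, the variable $Y$ has mean zero, and by independence its variance is $v_\alpha R/2$. By Theorem 2, $Y^*$ has the same law. Thus

$$\mathbb E[X^2]\le\frac{\mathbb E[Y^2]+\mathbb E[(Y^*)^2]}2=\frac{v_\alpha R}2.\tag{11}$$

Combining (10) and (11) gives $\beta\ge(6v_\alpha R)^{-1/2}$. The two inequalities now follow from (7), (1), and the bound on $v_\alpha$. The last statement uses $v_1=\pi^2/6$, $K=MR$, and Theorem 1. □

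This bound is optimal in a class much larger than that of Definition 2.

**Definition 3.** *A **local rule** specifies, for each $m$, a law on infinite sequences from $\{1,\dots,m\}$ that is invariant under relabeling. At the start of an episode, each state with $m$ actions independently draws a sequence from this law. The agent executes its terms on successive visits to that state.*

All count-based rules are local, as is BW. The *corridor of length $L$* has states $0,\dots,L$, with $s=0$, $g=L$, and one pair of actions between consecutive states. Its resistance is $L$.

**Theorem 4.** *Let $M,L\ge1$, and add $M-1$ loops at the initial state of the corridor of length $L$. In this MDP, every local rule has success probability at most*

$$\frac1{M\sqrt L}=\sqrt{\frac{p_R}M}.$$

**Proof.** Let $q_k$ be the probability that an agent started at the left end of a block of $k$ interior states first leaves the block on the right, with $q_0=1$. The sequence $q_k$ is nonincreasing, and the success probability is $q_{L-1}/M$.

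We compare different runs on the same action sequences, a device due to Diaconis and Fulton [18]. Each run reads the sequences from the beginning. We claim that a block $\{a,\dots,b\}$ cannot both be first left on the right by a run from $a$ and be first left on the left by a run from $b$.

Suppose it is. Let $l_x,r_x$ count the left and right moves from $x$ in the first run, and let $l'_x,r'_x$ count those in the second. Then $l'_a=1>0=l_a$. Whenever $l'_x>l_x$, the second run has read more of the sequence at $x$, so $r'_x\ge r_x$. If also $x<b$, counting crossings between $x$ and $x+1$ gives

$$l'_{x+1}=r'_x+1>r_x-1=l_{x+1}.$$

By induction $r'_b\ge r_b=1$. But $r'_b=0$, which proves the claim.

For $0\le k\le L-1$, let $E_k$ be the event that a run from $k$ first leaves $\{1,\dots,k\}$ on the left and a run from $k+1$ first leaves $\{k+1,\dots,L-1\}$ on the right. An empty block imposes no condition. By independence and symmetry,

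$$\Pr(E_k)=q_kq_{L-1-k}\ge q_{L-1}^2.$$

For $j<k$, the claim applied to $\{j+1,\dots,k\}$ shows that $E_j$ and $E_k$ are disjoint. Therefore $Lq_{L-1}^2\le1$. □

## 5. A Counter-Proof for All Other Count-Based Rules

BW fails Hypothesis 1 on a corridor. If its first choice at any interior state is to move left, then each earlier state must also send it left, and the episode fails. Thus $p_B=2^{-(L-1)}$, whereas $p_R=1/L$.

To treat all count-based rules at once, we build a reversible passage that the agent crosses more readily in one direction than in the other.

**Definition 4.** *An **$(a,b)$-passage** from $x$ to $y$ consists of two new states $u$ and $v$, with $a$ pairs of actions between $x$ and $u$, two pairs between $u$ and $v$, and $b$ pairs between $v$ and $y$. Its **flux** under the rule $w$ is*

$$F(a,b)=a\cdot\Pr(\text{an agent started at $u$ with zero counts reaches $y$ before $x$}).$$

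The flux in the opposite direction is $F(b,a)$. The following calculation is carried out in Appendix A.

**Lemma 3.** *If $w$ is not affine, then $0<F(a,2a)<F(2a,a)$ for all sufficiently large $a$.*

Placing many such passages in parallel ensures that the agent nearly always enters an unused one. Their imbalance then acts as a steady drift away from the goal.

**Theorem 5.** *For a count-based rule $w$, the following are equivalent.*

1. *Hypothesis 1 holds.*
2. *The infimum of $p_w/p_R$ over all reversible MDPs, with no bound on the number of actions per state, is positive.*
3. *There is a constant $c\ge0$ such that $w(n)=1+cn$ for all $n$.*

**Proof.** Statement 3 implies statement 1 by Theorem 1, and statement 1 implies statement 2. Suppose statement 3 fails. A positive affine function cannot have negative slope, so $w$ is not affine. By Lemma 3, fix $a$ and $b=2a$ such that

$$0<\lambda:=F(a,b)<\lambda':=F(b,a).$$

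Take states $x_0=s,x_1,\dots,x_L=g$, called hubs, and join each $x_j$ to $x_{j+1}$ by $k$ separate $(a,b)$-passages. One passage has resistance $r=1/a+1/2+1/b$. Hence $R=Lr/k$ and $M=ka$, which gives

$$p_R=\frac1{arL}\quad\text{for every }k.\tag{12}$$

Run the rule $w$ without resetting the counts. After each departure from a hub, record the index of the next hub reached, or an absorbing symbol $\dagger$ if the agent never leaves the passage.

Fix $n$. At each of the first $n$ departures, the actions leading into previously entered passages have total weight at most $nb\max_{j\le n}w(j)$. Every other action has weight one and leads into a passage with zero counts. As $k\to\infty$, the first $n$ records therefore converge in law to those of a Markov chain $\xi$. From $0<j<L$, this chain moves right with probability $\lambda/(a+b)$ and left with probability $\lambda'/(a+b)$. Otherwise it stays in place or moves to $\dagger$.

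The function $(\lambda'/\lambda)^j$, extended by zero at $\dagger$, is superharmonic for $\xi$ on $0<j<L$. By optional stopping, an excursion of $\xi$ from $0$ reaches $L$ with probability at most

$$\varepsilon_L=(\lambda/\lambda')^{L-1}.$$

Otherwise, almost surely, it returns to $0$ or reaches $\dagger$ after finitely many steps. Apply the convergence to the event of failure within $n$ departures, and then let $n\to\infty$. This gives $\limsup_{k\to\infty}p_w\le\varepsilon_L$. By (12),

$$\limsup_{k\to\infty}\frac{p_w}{p_R}\le arL\,\varepsilon_L,$$

which tends to zero as $L\to\infty$. So statement 2 fails. □

The same construction explains why we count episodes. Let $\tau_w$ and $\tau_R$ be the numbers of time steps needed to reach the goal when counts are never reset, as in [3].

**Corollary 1.** *RAS is the only count-based rule with $\mathbb E[\tau_w]\le\mathbb E[\tau_R]$ in every reversible MDP.*

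**Proof.** If $w$ is not affine, use the MDP above. The commute time identity [12] bounds $\mathbb E[\tau_R]$ by the total number of actions times $R$, which is $2(a+b+2)rL^2$. The chain $\xi$ begins at most $n$ excursions in $n$ steps, so $\liminf_{k\to\infty}\Pr(\tau_w>n)\ge(1-\varepsilon_L)^n$. Fatou's lemma gives $\liminf_{k\to\infty}\mathbb E[\tau_w]\ge1/\varepsilon_L$, which exceeds the bound for RAS when $L$ is large.

If $w(n)=1+n/\alpha$, take two states, with one loop at $s$ and one action $e$ from $s$ to $g$, together with its inverse. Jensen's inequality gives $\mathbb E[\tau_w]=\mathbb E[1/\omega_e]>2=\mathbb E[\tau_R]$. □

## 6. Examples

Consider first the corridor of length three from the introduction. For $\alpha=1$, the probabilities $\omega_1,\omega_2$ of moving right are independent and uniform on $(0,1)$. Summing over the number of moves from state 2 back to state 1 gives

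$$p_1=\sum_{n\ge0}\mathbb E[\omega_1^{n+1}]\,\mathbb E[\omega_2(1-\omega_2)^n]=\sum_{n\ge0}\frac1{(n+1)(n+2)^2}=2-\frac{\pi^2}6.$$

On a corridor of length $L$, the expected number of episodes is $2^{L-1}$ under BW and $L$ under RAS. By Theorems 3 and 4, it lies between $\sqrt L$ and $\pi\sqrt L$ under DRS with $\alpha=1$. Between opposite corners of an $n\times n$ gridworld, $R$ is of order $\log n$. There RAS needs order $\log n$ episodes, and DRS with fixed $\alpha$ needs $O(\sqrt{\log n})$.

The rule does not depend on which state is the goal. If each episode continues until it returns to $s$, summing Theorem 1 over all choices of $g$ shows that DRS visits at least as many distinct states per episode as RAS, on average.

Neither assumption on the MDP can be removed. In the corridor of length three, redirect the action of state 0 so that it leads to state 2. This MDP is deterministic but not reversible, and by symmetry $p_1=\pi^2/6-1<2/3=p_R$. For a stochastic example, take the corridor of length two and let the left action at the middle state have no effect with probability $1/2$. RAS still gives a reversible Markov chain, but strict concavity gives $p_\alpha=\mathbb E[2\omega_1/(1+\omega_1)]<2/3=p_R$.

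Finally, fewer episodes do mean less time when restarting is sufficiently expensive. Charge $T$ extra time steps for each failed episode, in the spirit of the return state of [3]. By Wald's identity, a rule with success probability $p$ and mean episode length $\ell$ has expected total time $(\ell+T(1-p))/p$. Under DRS with $\alpha>1$, the mean $\ell$ is finite. Indeed, the expected number of visits to $x$ under $\omega$ is at most $\prod_e\omega_e^{-1}$, taken along a fixed self-avoiding path from $x$ to $\{s,g\}$, and these factors are independent and integrable. So whenever Theorem 1 is strict, DRS with $\alpha>1$ is faster than RAS for all $T$ above a threshold depending on the MDP and on $\alpha$.

## 7. Conclusions

In reversible deterministic processes, with performance measured per episode, a uniform improvement on random action selection exists. Among count-based rules it is achieved only by linear reinforcement of the actions already used, and its worst-case guarantee is optimal among local rules up to a constant. Several questions remain.

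*Is stronger reinforcement always better?* RAS is the limit of DRS as $\alpha\to\infty$, so Theorem 1 would follow if $p_\alpha$ were nonincreasing in $\alpha$. We do not know whether it is.

*Is balanced wandering never better?* Corridors suggest that $p_B\le p_R$ in every reversible MDP. This would imply that BW on the infinite square grid almost surely returns to its start. Recurrence of the related clockwise rotor walk with independent uniform initial rotors was proved only recently [19].

*How should long episodes be handled?* A random policy can hold the agent in a small region for a long time, and Corollary 1 shows that this cost is real. It would be useful to know how much of the square-root law survives when episodes have a fixed maximum length.

## Abbreviations

| | |
|---|---|
| MDP | Markov Decision Process |
| RAS | Random Action Selection |
| DRS | Double-Replacement Sampling |
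| BW | Balanced Wandering |

## Appendix A. Proof of Lemma 3

Apply the rule $w$ to a state with just two actions, and let $T_n$ be the sum of their weights after $n$ draws. Each $T_n$ takes finitely many positive values.

Until the agent leaves the passage, each action from $u$ to $x$ has weight one. The probability that the first $n$ choices at $u$ all lead to $v$ is therefore

$$P_a(n)=\mathbb E\Big[\prod_{j<n}\frac{T_j}{a+T_j}\Big].$$

The corresponding probability at $v$ is $P_b(n)$, and the sequences of choices at the two states are independent. Partitioning by the number of moves from $v$ back to $u$ gives

$$F(a,b)=\sum_{n\ge0}a\,P_a(n+1)\,\big(P_b(n)-P_b(n+1)\big)>0.\tag{A1}$$

Let $c=w(1)-1$, and let $m\ge2$ be the least integer with $w(m)\ne1+cm$. For $n<m$, the variable $T_n=2+cn$ is constant. The variable $T_m$ equals $1+w(m)$ if one action was drawn every time, and $2+cm$ otherwise. These values differ and both have positive probability, so $\operatorname{Var}(T_m)>0$.

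Now let $a,b\to\infty$ with $b/a\in\{1/2,2\}$. The terms of (A1) fall into three groups.

1. For $n<m$, the term equals
$$P_a(n)P_b(n)\,\frac{ab\,T_n}{(a+T_n)(b+T_n)},$$
which is symmetric in $a$ and $b$.

2. For $n=m$, the term equals $P_a(m)P_b(m)$ times
$$\mathbb E\Big[\frac{aT_m}{a+T_m}\Big]\,\mathbb E\Big[\frac b{b+T_m}\Big]=\mathbb E[T_m]-\frac{\mathbb E[T_m^2]}a-\frac{\mathbb E[T_m]^2}b+O(a^{-2}).$$

3. Since $P_a$ is nonincreasing and the differences of $P_b$ telescope, the terms with $n>m$ sum to at most
$$a\,P_a(m+2)\,P_b(m+1)=P_a(m)P_b(m)\,O(a^{-2}).$$

Subtracting the two fluxes, we obtain

$$F(a,2a)-F(2a,a)=P_a(m)P_{2a}(m)\Big(-\frac{\operatorname{Var}(T_m)}{2a}+O(a^{-2})\Big),$$

which is negative for all sufficiently large $a$. □

## References

1. Thrun, S.B. *Efficient Exploration in Reinforcement Learning*; Technical Report CMU-CS-92-102; Carnegie Mellon University: Pittsburgh, PA, USA, 1992.
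2. Kearns, M.; Singh, S. Near-Optimal Reinforcement Learning in Polynomial Time. *Mach. Learn.* **2002**, *49*, 209–232.
3. Carden, S.W.; Walker, S.D. Exploration Using Without-Replacement Sampling of Actions Is Sometimes Inferior. *Mach. Learn. Knowl. Extr.* **2019**, *1*, 698–714.
4. Plappert, M.; et al. Parameter Space Noise for Exploration. In Proceedings of the International Conference on Learning Representations, 2018.
5. Osband, I.; Van Roy, B.; Russo, D.J.; Wen, Z. Deep Exploration via Randomized Value Functions. *J. Mach. Learn. Res.* **2019**, *20*, 1–62.
6. Sabot, C.; Tournier, L. Random Walks in Dirichlet Environment: An Overview. *Ann. Fac. Sci. Toulouse Math.* **2017**, *26*, 463–509. Numbering follows arXiv:1601.08219.
7. Sabot, C. Random Walks in Random Dirichlet Environment Are Transient in Dimension $d\ge3$. *Probab. Theory Relat. Fields* **2011**, *151*, 297–317.
8. Ray, G.; Sen, A. Minimal Spanning Arborescence. *arXiv* **2024**, arXiv:2401.13238.
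9. Kozlov, M.V. On the Asymptotic Behavior of the Probability of Non-Extinction for Critical Branching Processes in a Random Environment. *Theory Probab. Appl.* **1976**, *21*, 791–804.
10. Pemantle, R.; Peres, Y. Critical Random Walk in Random Environment on Trees. *Ann. Probab.* **1995**, *23*, 105–140.
11. Poudevigne, R. Random Walk in Random Environment and Their Time-Reversed Counterpart. *arXiv* **2019**, arXiv:1911.02183.
12. Lyons, R.; Peres, Y. *Probability on Trees and Networks*; Cambridge University Press: New York, NY, USA, 2016.
13. Le Jan, Y. *Markov Paths, Loops and Fields*; Lecture Notes in Mathematics 2026; Springer: Heidelberg, Germany, 2011.
14. Gaudillière, A.; Landim, C. A Dirichlet Principle for Non Reversible Markov Chains and Some Recurrence Theorems. *Probab. Theory Relat. Fields* **2014**, *158*, 55–89.
15. Balázs, M.; Folly, Á. Electric Network for Non-Reversible Markov Chains. *arXiv* **2014**, arXiv:1405.7660.
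16. Matsumoto, H.; Yor, M. An Analogue of Pitman's $2M-X$ Theorem for Exponential Wiener Functionals, Part II. *Nagoya Math. J.* **2001**, *162*, 65–86.
17. Perrel, A.; Sabot, C. Preprint on the invariant measure viewed from the particle for two-dimensional random walks in Dirichlet environment. Cited from memory; no proof here depends on it.
18. Diaconis, P.; Fulton, W. A Growth Model, a Game, an Algebra, Lagrange Inversion, and Characteristic Classes. *Rend. Sem. Mat. Univ. Politec. Torino* **1991**, *49*, 95–119.
19. Bou-Rabee, A.; Peres, Y. Eulerian Walkers on $\mathbb Z^2$ Have Range Exponent $2/3$. *arXiv* **2026**, arXiv:2608.23545.
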